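# Minimax estimation of the mixture density in a disaggregation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the mixture density of random coefficient AR(1) processes can be recovered from $n$ observations of their aggregate. The answer is governed by the tail of the infinitely divisible law $W$ which attracts the innovations. For a density of smoothness $\beta$ and a power tail of index $\alpha$, the minimax rate is $n^{-\beta/(2\beta+\alpha+1)}$, and we construct an estimator which is asymptotically normal around the true density. In particular, this solves the disaggregation problem for stable aggregated processes. For Gaussian $W$ the rate is $(\log n)^{-\beta}$, and we find the exact constant. We also find the rate when light-tailed jumps are added to a Gaussian law. Under a mild nondegeneracy condition, a polynomial rate is attainable, at least along a subsequence, if and only if some moment of $W$ is infinite.

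## 1 Introduction

Many economic and physical time series are sums over a large population whose members are never observed separately. The standard model for such data, due to Robinson (1978) and Granger (1980), lets each member follow an AR(1) equation with its own random coefficient. The density of this coefficient, called the mixture density, determines the dynamics of the sum and can give it long memory. The *disaggregation problem* is to estimate the mixture density from one trajectory of the sum.

Leipus et al. (2006) constructed a consistent estimator for the Gaussian aggregated process. It combines sample covariances in a Gegenbauer series with $O(\log n)$ terms. Celov, Leipus and Philippe (2010) proved its asymptotic normality around its own expectation. Other innovations lead to stable and, more generally, infinitely divisible aggregated processes; see Puplinskaitė and Surgailis (2010) and Philippe et al. (2014). The latter paper extends the consistency result to processes with four moments. The survey of Leipus et al. (2014, Section 6) lists disaggregation of the infinite variance process as an open problem.

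Other methods assume a parametric model (Chong, 2006) or observe the individual series (Leipus et al., 2017). For nonparametric estimation from the aggregate alone, we know of no lower bound, and of no polynomial rate over a class of finite smoothness.

The objective of this paper is to find the best possible accuracy. The results are summarized below, where $\beta$ is the smoothness of the mixture density.

| Limit law of the summed innovations | Minimax rate |
|---|---|
| Tail $r^{-\alpha}$, $\alpha>0$, including all non-Gaussian stable laws | $n^{-\beta/(2\beta+\alpha+1)}$ |
| Gaussian plus jumps with tail $\exp(-r^\gamma)$ | $(\log n)^{-\beta\max(1,\,1/2+1/\gamma)}$ |
| Gaussian | $(\log n)^{-\beta}$, with exact constant |

Long memory does not affect these rates. Heavy tails help because a large shock belongs to a single individual and then decays at that individual's rate. Fries (2018) uses related patterns to predict aggregated stable processes. We recover the distribution of the decay rates from the empirical characteristic function of a filtered series.

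For independent data, the empirical characteristic function has been used to estimate stable spectral measures (Nolan et al., 2001; Pivato and Seco, 2003) and Lévy measures (Neumann and Reiß, 2009; Nickl and Reiß, 2012). In the Gaussian case we use a change of variables analogous to the logarithmic one in Laplace inversion (McWhirter and Pike, 1978), together with optimal recovery (Donoho, 1994). Exact constants in other bias-dominated problems were found by Roueff and Rydén (2005) and Butucea and Tsybakov (2008).

Section 2 introduces the model and the estimator and states the results. Section 3 studies the filtered process. The theorems are proved in Section 4, and the auxiliary lemmas in Sections 5 and 6.

## 2 Preliminaries and the main results

Let $W$ be an infinitely divisible random variable with exponent

$$V(\theta)=\log \mathrm E e^{\mathrm i\theta W}=\mathrm i\mu\theta-\frac{\sigma^2\theta^2}2+\int\big(e^{\mathrm i\theta\xi}-1-\mathrm i\theta\xi\mathbf 1(|\xi|\le1)\big)\nu(d\xi).\tag{2.1}$$

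Throughout, $\mathrm E|W|^\eta<\infty$ for some $0<\eta\le1$. A *mixing distribution* is a probability measure $\Phi$ on $(-1,1)$ with $\int(1-a^2)^{-1}\Phi(da)<\infty$. The *aggregated process* is

$$X_t=\sum_{s\le t}\int a^{t-s}M_s(da),\qquad t\in\mathbb Z,\tag{2.2}$$

where the $M_s$ are i.i.d. independently scattered random measures with $\log\mathrm Ee^{\mathrm i\theta M_s(A)}=\Phi(A)V(\theta)$. The series converges because $|V(\theta)|\le C(|\theta|^\eta+\theta^2)$. The jumps $(\xi,a)$ of $M_s$ form a Poisson process with intensity $\nu\otimes\Phi$.

Under the conditions of Philippe et al. (2014, Theorem 2.6), (2.2) is the limit of a sum of independent AR(1) processes whose coefficients have law $\Phi$ and whose summed innovations converge to $W$. For $W\sim\mathrm N(0,\sigma^2)$ it is the process studied by Celov et al. (2010), with covariance

$$\mathrm{Cov}(X_0,X_j)=\sigma^2\int\frac{a^{|j|}}{1-a^2}\,\Phi(da).\tag{2.3}$$

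Since $|1-ae^{\mathrm i\lambda}|^2\le4$, the covariance matrices given by (2.3) are bounded below by $\sigma^2/4$ times the identity.

Fix $\beta,L>0$, a point $x$ and an interval $U=[x-\delta,x+\delta]\subset(-1,1)$. Put $\ell=\lceil\beta\rceil-1$ and

$$[f]_\beta=\sup_{a\ne a'}\frac{|f^{(\ell)}(a)-f^{(\ell)}(a')|}{|a-a'|^{\beta-\ell}}.$$

Let $\mathcal F$ be the class of mixing distributions which have on $U$ a density $\varphi$ with $[\varphi]_\beta\le L$. Nothing further is assumed outside $U$, so the memory may be arbitrarily long. Since $\int_U\varphi\le1$, the functions $\varphi,\dots,\varphi^{(\ell)}$ are bounded on $U$ by a constant $\bar\varphi$ common to the class. The minimax risk is

$$R_n=\inf_{\hat\varphi}\sup_{\Phi\in\mathcal F}\big(\mathrm E(\hat\varphi-\varphi(x))^2\big)^{1/2}.$$

The infimum is over all estimators based on $X_1,\dots,X_n$, and they may use the law of $W$.

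We use the following conditions.

**Assumption A.** Outside a bounded interval, $\nu$ has a density $\nu'$ with $\nu'(\xi)+\nu'(-\xi)\asymp\xi^{-1-\alpha}$ as $\xi\to\infty$, for some $\alpha>0$.

**Assumption B.** Either $\sigma>0$, or $\nu(d\xi)\ge c|\xi|^{-1-\rho}e^{-|\xi|/c}d\xi$ on one of the half-lines, for some $c,\rho>0$.

**Assumption C.** We have $\sigma>0$, and the function
$$q_t=\inf\{r\ge1:\nu(|\xi|>r)\le1/t\}$$
satisfies $q_{t^2}\le Cq_t$ for $t\ge1$.

Assumption B provides a background of small shocks and is needed only for lower bounds. In Assumption C, $q_n$ is the typical size of the largest jump in the sample.

Let $\mathcal K$ be the space of real Schwartz functions whose Fourier transform has compact support in $(-1,1)$. Define

$$A_\beta=\sup\Big\{f(0):\ f\text{ is bounded on }\mathbb R,\ [f]_\beta\le1,\ \int Kf=0\text{ for all }K\in\mathcal K\Big\}.\tag{2.4}$$

For integer $\beta$, the Bohr–Favard inequality (see Hörmander, 1954) identifies $A_\beta$ with the Favard constant $\frac4\pi\sum_{j\ge0}(-1)^{j(\beta+1)}(2j+1)^{-\beta-1}$. Thus $A_1=\pi/2$ and $A_2=\pi^2/8$.

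**Theorem 2.1.** *As $n\to\infty$, the following hold.*

*(i) Under Assumptions A and B,*
$$R_n\asymp n^{-\beta/(2\beta+\alpha+1)}.$$

*(ii) Under Assumption C,*
$$R_n\asymp\big(\log n+q_n\sqrt{\log n}\big)^{-\beta}.$$

*(iii) If $W\sim\mathrm N(0,\sigma^2)$ with $\sigma>0$, then*
$$R_n\sim A_\beta L\Big(\frac{\pi(1-x^2)}{2\log n}\Big)^\beta.$$

The next result needs no regularity of the tail.

**Theorem 2.2.** *Let Assumption B hold. Then $\liminf_n n^\varepsilon R_n<\infty$ for some $\varepsilon>0$ if and only if $\mathrm E|W|^p=\infty$ for some $p>0$.*

We now define the estimator which attains the rate in (i). Choose an integer $m>4/\eta$, put $d=2m+2$, and let

$$Y_t=\sum_{l=0}^m(-1)^l\binom mlX_{t-2l},\qquad \mathbf Y_t=(Y_t,\ Y_{t+1}-xY_t,\ Y_{t-1},\dots,Y_{t-2m})\in\mathbb R^d.$$

A bounded change of the sample size affects none of the results, so we suppose that $\mathbf Y_1,\dots,\mathbf Y_n$ are observed. Put

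$$\chi(\theta)=\mathrm Ee^{\mathrm i\theta\cdot\mathbf Y_0},\qquad\hat\chi_n(\theta)=\frac1n\sum_{t=1}^ne^{\mathrm i\theta\cdot\mathbf Y_t}.$$

Let $K\in\mathcal K$ have a nonnegative Fourier transform equal to 1 near zero. Then $K$ is even, $K(0)>0$, $\int K=1$, and all higher moments of $K$ vanish. Let $w$ be smooth and even, with $\mathbf 1(1\le|y|\le2)\le w(y)\le\mathbf 1(1/2\le|y|\le3)$. For a large number $T$, the inverse bandwidth, and $y=(y_0,\dots,y_{d-1})$, define

$$g_0(y)=w(y_0/T)\prod_{l\ge2}\frac{K(y_l)}{K(0)},\qquad g_1(y)=g_0(y)\,|y_0/T|\,K(y_1).\tag{2.5}$$

Write $g_i(y)=\int e^{\mathrm i\theta\cdot y}\hat g_i(d\theta)$, where the $\hat g_i$ are finite, real and symmetric measures. With $Q=[-1,1]^d$, set

$$\hat I_i=\int_Q\log\big(|\hat\chi_n(\theta)|\vee n^{-1}\big)\,\hat g_i(d\theta),\qquad\hat\varphi_n(x)=\frac{T\hat I_1}{\hat I_0}.\tag{2.6}$$

All ratio estimators in this paper are truncated to $[0,\bar\varphi+1]$, and are set to zero if the denominator vanishes. The law of $W$ enters (2.6) only through the choice of $m$ and $T$.

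**Theorem 2.3.** *Let Assumption A hold, and let $\Phi\in\mathcal F$ with $\varphi(x)>0$. Suppose that $T^{\alpha+1}/n\to0$ and $T^{2\beta+\alpha+1}/n\to\infty$. Then there are constants $s_n\asymp(T^{\alpha+1}/n)^{1/2}$ such that*

$$\frac{\hat\varphi_n(x)-\varphi(x)}{s_n}\xrightarrow{d}\mathrm N(0,1).$$

*Estimators computed from a fixed number of consecutive samples of size $n$ are asymptotically independent.*

**Remark 2.1.** By Theorem 2.3, Student's interval computed from a fixed number of subsample estimates is an asymptotically exact confidence interval for $\varphi(x)$, as in Ibragimov and Müller (2010). It requires no estimate of $s_n$. In the Gaussian case, the proof of (iii) gives two asymptotically indistinguishable models whose values of $\varphi(x)$ differ by almost $2R_n$. No interval with, say, 95% coverage over $\mathcal F$ can then have length $o((\log n)^{-\beta})$.

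**Example 2.1.** Every $\alpha$-stable law with $0<\alpha<2$ satisfies Assumptions A and B. Next let $W$ be a nondegenerate Gaussian variable plus an independent compound Poisson variable. For Pareto jumps of any index $\alpha>0$, part (i) applies. For jumps with tail $\exp(-r^\gamma)$, part (ii) applies with $q_n\asymp(\log n)^{1/\gamma}$. Exponential jumps thus give the rate $(\log n)^{-3\beta/2}$, while Gaussian or bounded jumps give $(\log n)^{-\beta}$.

**Remark 2.2.** The lower bounds in (i) and (ii) perturb an arbitrary $\Phi_0\in\mathcal F$ with $[\varphi_0]_\beta<L$ and $\varphi_0(x)>0$, and only near $x$. Knowing $\Phi$ near $\pm1$, as in the usual semiparametric models, therefore cannot improve these rates. We do not find exact rates outside Assumptions A and C, for instance for lognormal jumps. Finite populations and a data-driven choice of $T$ are also not treated.

## 3 Moving average representation of the filtered process

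Constants $C,c>0$ do not depend on $n$ or $T$. In upper bounds they are uniform over $\mathcal F$. The symbol $O(T^{-\infty})$ means $O(T^{-k})$ for every $k$, and $\|\cdot\|_p$ is the $L^p$ norm. For $y\in\mathbb R^d$ write $y'=(y_1,\dots,y_{d-1})$ and $y''=(y_2,\dots,y_{d-1})$.

Define $c_j(a)$ by $\sum_jc_j(a)z^j=(1-z^2)^m/(1-az)$, with $c_j=0$ for $j<0$. Then

$$\mathbf Y_t=\sum_{j\ge-1}\int v_j(a)M_{t-j}(da),\qquad v_j=(c_j,\ c_{j+1}-xc_j,\ c_{j-1},\dots,c_{j-2m}).\tag{3.1}$$

The summands are independent and infinitely divisible. The $j$th has Gaussian covariance $\Sigma_j=\sigma^2\int v_jv_j^\top d\Phi$. Its Lévy measure $\Lambda_j$ is the image of $\nu\otimes\Phi$ under $(\xi,a)\mapsto\xi v_j(a)$. Put $\Sigma=\sum_j\Sigma_j$, $\Lambda=\sum_j\Lambda_j$ and $b_j=(2+j)^{-m\eta}$. Let $\Psi$ be the exponent of $\mathbf Y_0$, so that $\chi=e^\Psi$.

The first lemma shows that the filter removes long memory, and that a new shock points in a different direction from all older ones.

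**Lemma 3.1.** *We have $v_{-1}=(0,1,0,\dots,0)$, $v_0=(1,a-x,0,\dots,0)$ and, uniformly in $a$,*

$$|v_j|\le C(2+j)^{-m}\quad(j\ge-1),\qquad|v_j|\le C_0|v_j''|\quad(j\ge1).$$

*Moreover, $\|\Sigma_j\|+\int(1\wedge|z|^2)\Lambda_j(dz)\le Cb_j$ and $|\Psi(\theta)|\le C(1+|\theta|^2)$.*

*Proof.* We have $c_0=1$, $c_1=a$, and $c_j=a^{j-2m}(a^2-1)^m=O(j^{-m})$ for $j\ge2m$. If $1\le j\le2m$, then $v_j''$ contains the coordinate $c_0=1$. If $j>2m$, it contains $c_{j-1}$, while $c_j=ac_{j-1}$ and $c_{j+1}=a^2c_{j-1}$. The last two bounds hold because $\int(1\wedge\xi^2t^2)\nu(d\xi)+|V(t)|\le C(|t|^\eta+t^2)$. ∎

For a bounded smooth $G$ with bounded gradient, put

$$\Delta_j(G)^2=\|\Sigma_j\|\,\mathrm E|\nabla G(\mathbf Y_0)|^2+\int\mathrm E|G(\mathbf Y_0+z)-G(\mathbf Y_0)|^2\Lambda_j(dz).$$

Let $G_t^J=\mathrm E[G(\mathbf Y_t)\mid M_s,\ s\ge t-J]$. In particular, $G_t^{-2}=\mathrm EG(\mathbf Y_t)$.

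**Lemma 3.2.** *For $J\ge-2$,*

$$\Big\|\sum_{t=1}^n\big(G(\mathbf Y_t)-G_t^J\big)\Big\|_2\le\sqrt n\sum_{j>J}\Delta_j(G).\tag{3.2}$$

*Moreover, $\|\hat\chi_n(\theta)-\chi(\theta)\|_4\le C(1+|\theta|)n^{-1/2}$.*

*Proof.* As in Wu (2005), write $G(\mathbf Y_t)-G_t^J=\sum_{j>J}(G_t^j-G_t^{j-1})$. For fixed $j$ the terms are reverse martingale differences in $t$, and

$$\|G_t^j-G_t^{j-1}\|_2^2\le\mathrm E\,\mathrm{Var}\big(G(\mathbf Y_t)\mid M_s,\ s\ne t-j\big).$$

The inequality of Chen (1985) states that an infinitely divisible vector $Z$ with Gaussian covariance $\Sigma_j$ and Lévy measure $\Lambda_j$ satisfies

$$\mathrm{Var}\,F(Z)\le\mathrm E\,\nabla F(Z)^\top\Sigma_j\nabla F(Z)+\int\mathrm E|F(Z+z)-F(Z)|^2\Lambda_j(dz).$$

Hence $\|G_t^j-G_t^{j-1}\|_2\le\Delta_j(G)$, which gives (3.2).

For $G(y)=e^{\mathrm i\theta\cdot y}$, the differences are bounded by 2 and $\Delta_j(G)^2\le C(1+|\theta|^2)b_j$. Their $L^4$ norms are therefore at most $C(1+|\theta|)b_j^{1/4}$. This is summable since $m\eta>4$, and Burkholder's inequality completes the proof. ∎

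We record two further facts. Let $g(y)=\int e^{\mathrm i\theta\cdot y}\hat g(d\theta)$ be real, even and zero near the origin, with $\int(1+|\theta|^2)\,d|\hat g|<\infty$. Since $\log|\chi(\theta)|=-\theta^\top\Sigma\theta/2+\int(\cos(\theta\cdot z)-1)\Lambda(dz)$, Fubini's theorem gives

$$\int\log|\chi|\,d\hat g=\int g\,d\Lambda.\tag{3.3}$$

Also, Taylor's formula on $U$ and the rapid decay of $K$ give

$$\int rK(r(a-x))\,\Phi(da)=\varphi(x)+O(r^{-\beta}),\qquad r\ge1.\tag{3.4}$$

## 4 Proofs of the main results

**Proof of Theorem 2.1 (i), upper bound.** By Lemma 3.1, $g_i(\xi v_{-1})=0$. For $j\ge1$, $g_i(\xi v_j)\ne0$ forces $|\xi v_j''|\ge T/(2C_0)$. Hence

$$g_i(\xi v_j(a))=O(T^{-\infty})\quad\text{uniformly in }j\ne0,\ \xi,\ a.\tag{4.1}$$

On the other hand, $T^ig_i(\xi v_0(a))=w(\xi/T)\big(|\xi|K(\xi(a-x))\big)^i$. Put $\omega=\int w(\xi/T)\nu(d\xi)$. Since $\Lambda(|z|\ge T/2)\le C$, (3.4) and (4.1) yield

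$$T^i\int g_i\,d\Lambda=\omega\big(\varphi(x)^i+O(T^{-\beta})\big)+O(T^{-\infty}),\qquad i=0,1.\tag{4.2}$$

The total variation of $\hat g_i$ does not depend on $T$, and $\int_{Q^c}(1+|\theta|^2)\,d|\hat g_i|=O(T^{-\infty})$. On $2Q$ we have $|\chi|\ge c$. Put $D=\hat\chi_n/\chi-1$. For large $n$ and $\theta\in Q$,

$$\big|\log(|\hat\chi_n|\vee n^{-1})-\log|\chi|-\mathrm{Re}\,D\big|\le|D|^2+C(\log n)\mathbf 1(|D|>1/2).$$

By the $L^4$ bound in Lemma 3.2, the right side has expectation $O(1/n)$.

Take a smooth even $\zeta$ with $\mathbf 1_Q\le\zeta\le\mathbf 1_{2Q}$ and define the real quantities

$$G_i(y)=\int\frac{\zeta(\theta)e^{\mathrm i\theta\cdot y}}{\chi(\theta)}\,\hat g_i(d\theta),\qquad S_i=\sum_{t=1}^n\big(G_i(\mathbf Y_t)-\mathrm EG_i(\mathbf Y_t)\big)=n\int\zeta D\,d\hat g_i.$$

Whenever $\omega>0$, (3.3) and (4.2) give

$$\Theta_i:=\frac{T^i\hat I_i}\omega=\varphi(x)^i+O(T^{-\beta})+\frac{T^i}\omega\Big(\frac{S_i}n+r_i+O(T^{-\infty})\Big),\qquad\mathrm E|r_i|\le\frac Cn.\tag{4.3}$$

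Because of the truncation,

$$|\hat\varphi_n(x)-\varphi(x)|\le C\min\{1,\ |\Theta_0-1|+|\Theta_1-\varphi(x)|\}.\tag{4.4}$$

So far Assumption A has not been used. It gives $\omega\asymp T^{-\alpha}$ and the following estimate, proved in Appendix A.

**Lemma 4.1.** *Under Assumption A, for $i=0,1$,*

$$|G_i|\le C,\qquad\mathrm EG_i(\mathbf Y_0)^2\le CT^{-\alpha-i},\qquad\Delta_j(G_i)^2\le Cb_jT^{-\alpha-i}.$$

By (3.2), $\mathrm ES_i^2\le CnT^{-\alpha-i}$. Apply the inequality $(1\wedge t)^2\le t$ to the terms containing $r_i$. We obtain

$$\mathrm E(\hat\varphi_n(x)-\varphi(x))^2\le C\big(T^{-2\beta}+T^{\alpha+1}/n\big).$$

It remains to take $T=n^{1/(2\beta+\alpha+1)}$. ∎

**Proof of Theorem 2.3.** Put $n_*=nT^{-\alpha-1}$, so that $n_*\to\infty$. We first show that $\mathrm ES_1^2\ge cn_*$. Let

$$A=\{(\xi,a):\ T\le|\xi|\le2T,\ |\xi(a-x)|\le c_1\},$$

where $c_1$ is so small that $K\ge K(0)/2$ on $[-c_1,c_1]$. The number $\mathcal N$ of jumps of $M_1,\dots,M_n$ in $A$ is Poisson with mean of order $n_*$. By the Mecke formula,

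$$\mathrm{Cov}(S_1,\mathcal N)=\sum_{s=1}^n\int_A\sum_{t=1}^n\mathrm E\big[G_1(\mathbf Y_t+\xi v_{t-s}(a))-G_1(\mathbf Y_t)\big]\,\nu(d\xi)\Phi(da).$$

The definition of $G_1$ gives $\mathrm EG_1(\mathbf Y_t+z)=g_1(z)+O(T^{-\infty})$ uniformly in $z$. As $n$ is bounded by a power of $T$, (4.1) shows that the inner sum is at least $K(0)/2-o(1)$. Therefore $\mathrm ES_1^2\ge\mathrm{Cov}(S_1,\mathcal N)^2/\mathrm{Var}\,\mathcal N\ge cn_*$.

Set $s_n=T\|S_1\|_2/(n\omega)\asymp n_*^{-1/2}$. By (4.3), Lemma 4.1 and the conditions on $T$,

$$\frac{\hat\varphi_n(x)-\varphi(x)}{s_n}=\frac{S_1}{\|S_1\|_2}+o_P(1).$$

Take $J=\lceil n_*^{1/8}\rceil$ and replace $G_1(\mathbf Y_t)$ by $(G_1)_t^J$. By (3.2), this changes $S_1$ by $o(\sqrt{n_*})$ in $L^2$. The new summands are bounded and $(J+1)$-dependent, with third absolute moments $O(T^{-\alpha-1})$.

For a centered $J$-dependent sum of variance one, the Kolmogorov distance to $\mathrm N(0,1)$ is at most $CJ^2$ times the sum of the third absolute moments (Chen and Shao, 2004). Here this bound is $O(J^2n_*^{-1/2})\to0$. Finally, the sums from consecutive samples become independent after $J+1$ bounded terms are deleted from each. ∎

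For the lower bounds we compare the laws $P_0,P_1$ of $\mathbf X=(X_1,\dots,X_n)$ under two members $\Phi_0,\Phi_1$ of $\mathcal F$. Le Cam's inequality gives

$$R_n\ge\tfrac12|\varphi_1(x)-\varphi_0(x)|\big(1-d_{TV}(P_0,P_1)\big).\tag{4.5}$$

Write $\mathbf X=\sum_{s\le n}\int\mathbf u_s(a)M_s(da)$, where $\mathbf u_s(a)=(a^{t-s}\mathbf 1(t\ge s))_{t=1}^n$. For $1\le q\le\infty$, let $V^q$ be (2.1) with $\nu$ restricted to $[-q,q]$. The corresponding generator in the direction $\mathbf u$ is

$$\mathcal A^q_{\mathbf u}F(z)=\mu\partial_{\mathbf u}F(z)+\frac{\sigma^2}2\partial_{\mathbf u}^2F(z)+\int_{|\xi|\le q}\big(F(z+\xi\mathbf u)-F(z)-\xi\mathbf 1(|\xi|\le1)\partial_{\mathbf u}F(z)\big)\nu(d\xi).$$

Suppose that the exponents of two infinitely divisible vectors $\mathbf X^0,\mathbf X^1$ differ by $\sum_s\int V^{q(s)}(\theta\cdot\mathbf u_s(a))\psi(a)\,da$, with $\psi$ supported in $U$. For bounded $F$ with three bounded derivatives,

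$$|\mathrm EF(\mathbf X^1)-\mathrm EF(\mathbf X^0)|\le\sum_{s\le n}\sup_z\Big|\int\mathcal A^{q(s)}_{\mathbf u_s(a)}F(z)\,\psi(a)\,da\Big|.\tag{4.6}$$

To see this, embed the two vectors in independent Lévy processes and differentiate $\mathrm EF(\mathbf X^0(1-\tau)+\mathbf X^1(\tau))$ in $\tau\in[0,1]$.

Suppose in addition that $F$ and its first two derivatives are bounded by $C$ with respect to the $\ell^1$ norm $|\cdot|_1$. Then $|\mathcal A^\infty_{\mathbf u}F|\le C|\mathbf u|_1^\eta$ for bounded $\mathbf u$. Since $|\mathbf u_s(a)|_1$ decays geometrically as $s\to-\infty$, uniformly on $U$,

$$\text{the terms with }s\le0\text{ in (4.6) sum to }O(\|\psi\|_1).\tag{4.7}$$

Now fix $\Phi_0\in\mathcal F$ with $[\varphi_0]_\beta<L$ and $\varphi_0(x)>0$. The next lemma, proved in Appendix A, assigns to each date its own independent smooth noise. Let $H_s$ be the space of vectors in $\mathbb R^n$ which vanish before coordinate $s$, with the norm $\sum_{t\ge s}(1+t-s)^\varkappa|z_t|$.

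**Lemma 4.2.** *Let Assumption B hold and let $k\ge1$. There are $\varkappa>0$ and a closed interval $I'\subset U\setminus\{x\}$ such that, under $\Phi_0$,*

$$Z:=\sum_{t=1}^n\int_{I'}\mathbf u_t(a)M_t(da)\overset d=\sum_{s=1}^nZ_s+Z',$$

*with independent terms and $Z_s\in H_s$. For every Borel set $A$, the derivatives of order at most $k+3$ of*

- *$z\mapsto\mathrm P(z+Z_s\in A)$ on $H_s$, and*
- *$z\mapsto\mathrm P(z+Z\in A)$ on $(\mathbb R^n,|\cdot|_1)$*

*have norms bounded uniformly in $n$, $s$ and $A$.*

**Proof of Theorem 2.1 (i), lower bound.** We use only Assumption B and the bound $\nu(|\xi|>r)=O(r^{-\alpha})$ as $r\to\infty$.

Choose an integer $k>2\beta+\alpha$. Take $\psi_*\in C_c^\infty(-1,1)$ with $\psi_*(0)=1$, orthogonal to all polynomials of degree less than $k$. Put

$$T=n^{1/(2\beta+\alpha+1)},\qquad\epsilon=c_0T^{-\beta},\qquad\psi(a)=\epsilon\psi_*(T(a-x)),\qquad I=[x-1/T,\,x+1/T].$$

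For small $c_0$ and large $n$, the measure $\Phi_1=\Phi_0+\psi\,da$ belongs to $\mathcal F$, and $I\cap I'=\emptyset$. Let $P'$ be an intermediate law: the jumps with $|\xi|>1$ at dates $1,\dots,n$ follow $\Phi_1$, and everything else follows $\Phi_0$. All three laws contain the same independent summand $Z$.

*Step 1: $d_{TV}(P',P_1)\to0$.* Remove $Z$ and apply (4.6) to $F(z)=\mathrm P(z+Z\in A)$, with $q(s)=1$ for $s\ge1$ and $q(s)=\infty$ for $s\le0$. Each derivative of $\mathbf u_s(a)$ is bounded in $\ell^1$ on $U$. By Lemma 4.2, the $k$th derivative of $a\mapsto\mathcal A^1_{\mathbf u_s(a)}F(z)$ is therefore bounded. The vanishing moments of $\psi$ and (4.7) give

$$d_{TV}(P',P_1)\le C\epsilon\big(T^{-1}+nT^{-k-1}\big)\to0.$$

*Step 2: one jump.* Fix $s\ge1$ and $|\xi|>1$. Let $Q_i^\xi$ be the law of $Z_s+\xi\mathbf u_s(a)$, where $a$ is independent of $Z_s$ and has law $\Phi_i(\cdot\mid I)$. Note that $\Phi_0(I)=\Phi_1(I)\asymp1/T$.

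The likelihood ratio of the two laws of $a$ is $1+O(\epsilon)$. Taking conditional expectations gives $|dQ_1^\xi/dQ_0^\xi-1|\le C\epsilon$.

The derivatives of $\mathbf u_s(a)$ are also bounded in $H_s$. By Lemma 4.2, the function $a\mapsto\mathrm P(\xi\mathbf u_s(a)+Z_s\in A)$ has $k$th derivative $O(|\xi|^k)$. Hence $d_{TV}(Q_0^\xi,Q_1^\xi)\le C\epsilon(1\wedge|\xi|/T)^k$. For the Hellinger distance $h$, the two bounds combine to give

$$h^2(Q_0^\xi,Q_1^\xi)\le\int\Big(\frac{dQ_1^\xi}{dQ_0^\xi}-1\Big)^2dQ_0^\xi\le C\epsilon^2(1\wedge|\xi|/T)^k.\tag{4.8}$$

*Step 3: all jumps.* Let $\Xi_s=\sum_l\xi_l\mathbf u_s(a_l)$, the sum being over the jumps of $M_s$ with $|\xi_l|>1$ and $a_l\in I$. Their number $\mathcal N_s$ and their sizes have the same law under $P_0$ and $P'$.

Condition on the number and the sizes, and change the laws of the $a_l$ one at a time. By the triangle and Cauchy–Schwarz inequalities, the squared Hellinger distance between the two conditional laws of $Z_s+\Xi_s$ is at most $\mathcal N_s\sum_lh^2(Q_0^{\xi_l},Q_1^{\xi_l})$. By (4.8) and $k>\alpha$, its expectation is at most

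$$C\epsilon^2(1+\mathrm E\mathcal N_s)\,\Phi_0(I)\int_{|\xi|>1}(1\wedge|\xi|/T)^k\nu(d\xi)\le C\epsilon^2T^{-1-\alpha}.$$

The vectors $Z_s+\Xi_s$, $1\le s\le n$, are independent. The sample $\mathbf X$ is their sum plus an independent vector with the same law under $P_0$ and $P'$. Since $h^2$ is convex and subadditive over products,

$$h^2(P_0,P')\le Cn\epsilon^2T^{-1-\alpha}=Cc_0^2.$$

For small $c_0$ and large $n$ we get $d_{TV}(P_0,P_1)\le1/2$, and (4.5) completes the proof. ∎

**Proof of Theorem 2.2.** If $W$ has all moments, the lower bound just proved holds for every $\alpha$. Hence $n^\varepsilon R_n\to\infty$ for every $\varepsilon>0$.

If $\mathrm E|W|^p=\infty$, then $\int_{|\xi|>1}|\xi|^p\nu(d\xi)=\infty$. So $\omega\ge T^{-p-1}$ for infinitely many $T=2^l$. By Lemma 3.2, $\mathrm ES_i^2\le Cn$ for any $W$. For these $T$, (4.3) and (4.4) give $R_n^2\le C(T^{-2\beta}+T^{2p+4}/n)$. Take $n=\lceil T^{2\beta+2p+4}\rceil$. ∎

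For part (iii) we use the function

$$u(z)=\log\frac{1+z}{1-z}-\log\frac{1+x}{1-x},$$

which maps the unit disc conformally onto the strip $|\mathrm{Im}\,u|<\pi/2$. Put $S=Tu'(x)=2T/(1-x^2)$.

When $\sigma_W^2=\mathrm{Var}\,W$ is finite, the process $\tilde Y_t=X_t-X_{t-2}$ has mean zero. Formula (2.3) holds with $\sigma_W^2$ in place of $\sigma^2$, so the covariance $r(j)$ of $\tilde Y$ satisfies

$$r(0)=2\sigma_W^2,\qquad r(j+2)=-\sigma_W^2\int a^j(1-a^2)\Phi(da),\quad j\ge0.\tag{4.9}$$

Let $\hat r(j)=n^{-1}\sum_{t=1}^{n-j}\tilde Y_t\tilde Y_{t+j}$. The next three lemmas are proved in Appendix B.

**Lemma 4.3.** *If $\mathrm EW^4<\infty$, then for every real square summable sequence $(p_j)$,*

$$\mathrm E\Big(\sum_{j\ge0}p_j\big(\hat r(j)-r(j)\big)\Big)^2\le\frac Cn\sum_{j\ge0}p_j^2.$$

**Lemma 4.4.** *We have $0<A_\beta<\infty$. For every $\varepsilon>0$ there is $K_0\in\mathcal K$ with $\int y^jK_0(y)dy=\mathbf 1(j=0)$ for $0\le j\le\ell$, such that $|f(0)-\int K_0f|\le A_\beta+\varepsilon$ whenever $[f]_\beta\le1$ on $\mathbb R$.*

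**Lemma 4.5.** *Let $f$ be admissible in (2.4), let $b>0$, and put $f_T(a)=S^{-\beta}e^{-bu(a)^2}f(Tu(a))$. Then, with the seminorm taken on $U$,*

$$\limsup_{T\to\infty}\,[f_T]_\beta\le\sup_{a\in U}e^{-bu(a)^2}\Big(\frac{u'(a)}{u'(x)}\Big)^\beta,\qquad\sum_{j\ge0}\Big(\int_{-1}^1\frac{a^jf_T(a)}{1-a^2}\,da\Big)^2\le CT^{-2\beta}e^{-\pi T}.$$

**Proof of Theorem 2.1 (iii).** *Upper bound.* This part uses only $\mathrm EW^4<\infty$ and $\sigma_W>0$. Fix $0<\varepsilon<1$ and put $T=(1-\varepsilon)\pi^{-1}\log n$. For $H\in\mathcal K$ define

$$\tilde H(y)=H(Tu(a))\,\frac{1-a^2}{1-x^2}\,\mathbf 1_U(a),\qquad a=x+y/S.$$

On $U$ we have $|Tu(a)|\ge c|y|$, and $Tu(a)\to y$ for fixed $y$. By dominated convergence, $\tilde H\to H$ in $L^1((1+|y|)^\beta dy)$.

Take $K_0$ from Lemma 4.4. Let $K_l=(-1)^lK^{(l)}/l!$ for $1\le l\le\ell$, so that $\int y^jK_l=\mathbf 1(j=l)$. The matrix $(\int y^j\tilde K_l)_{j,l\le\ell}$ tends to the identity. Hence there is a combination $H=H_T$ of $K_0,\dots,K_\ell$, with coefficients tending to $(1,0,\dots,0)$, for which $\int y^j\tilde H=\mathbf 1(j=0)$ for all $j\le\ell$. Define

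$$p(z)=\frac{S\,H(Tu(z))}{1-x^2}=\sum_{j\ge0}p_jz^j,\qquad\check\varphi_n(x)=-\frac2{\hat r(0)}\sum_{j\ge0}p_j\hat r(j+2).$$

Since $|H(z)|\le Ce^{|\mathrm{Im}\,z|}$, the function $p$ is bounded on the disc by $CTe^{\pi T/2}$. Thus $\sum p_j^2\le CT^2n^{1-\varepsilon}$. By Lemma 4.3, the numerator and denominator of $\check\varphi_n(x)$ are within $O(Tn^{-\varepsilon/2})$ of their population values in $L^2$. By (4.9), the ratio of these values is

$$\int p(a)(1-a^2)\Phi(da)=\int\tilde H(y)\varphi(x+y/S)\,dy+O(T^{-\infty}).$$

Write $\varphi(x+y/S)$ as its Taylor polynomial of degree $\ell$ plus $LS^{-\beta}f(y)$. Extend $f$ to $\mathbb R$ by keeping $f^{(\ell)}$ constant beyond the endpoints. Then $[f]_\beta\le1$ and $|f(y)|\le|y|^\beta$. The last integral therefore differs from $\varphi(x)$ by at most

$$LS^{-\beta}\Big(\Big|\int K_0f\Big|+o(1)\Big)\le LS^{-\beta}\big(A_\beta+\varepsilon+o(1)\big),$$

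uniformly over $\mathcal F$. Letting $\varepsilon\to0$ gives the upper bound.

*Lower bound.* Put $T=\pi^{-1}\log n$. Take an admissible $f$ with $f(0)\ge A_\beta-\varepsilon$. Take $b$ so large that the supremum in Lemma 4.5 is at most $1+\varepsilon$. Let

$$\psi=(1-\varepsilon)Lf_T,\qquad\psi_j=\int\frac{a^j\psi(a)}{1-a^2}\,da.$$

Then $\sum_j\psi_j^2=o(1/n)$ and $\int\psi=\psi_0-\psi_2=o(n^{-1/2})$.

Choose a density $\varphi_0\asymp1-a^2$ on $(-1,1)$ which is constant on $U$. Since $e^{-bu(a)^2}\le C(1-a^2)$, the densities

$$\varphi_\pm=\frac{\varphi_0\pm\psi}{1\pm\int\psi}$$

belong to $\mathcal F$ for large $n$.

Let $\Gamma_\pm$ be the $n\times n$ matrices obtained by inserting $\varphi_0\pm\psi$ in (2.3). They are bounded below by $c$ times the identity. In the Frobenius norm, $\|\Gamma_+-\Gamma_-\|_F^2\le Cn\sum\psi_j^2\to0$. The symmetrized Kullback–Leibler divergence between the laws $\mathrm N(0,\Gamma_\pm)$ is

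$$\tfrac12\mathrm{tr}\big(\Gamma_+^{-1}(\Gamma_+-\Gamma_-)\Gamma_-^{-1}(\Gamma_+-\Gamma_-)\big)\to0.$$

Normalization multiplies each matrix by $1+o(n^{-1/2})$, which changes each law by $o(1)$ in total variation. By (4.5),

$$R_n\ge(1-o(1))\psi(x)\ge(1-o(1))(1-\varepsilon)(A_\beta-\varepsilon)LS^{-\beta}.$$

Let $\varepsilon\to0$. ∎

**Proof of Theorem 2.1 (ii).** Put $N=\lceil\log n\rceil$. Given a compact set and a neighborhood of it, there is a smooth cutoff with values in $[0,1]$, equal to 1 on the set and supported in the neighborhood, whose $l$th derivative is bounded by $C(CN)^l$ for $l\le N$ (Hörmander, 1983, Theorem 1.4.2). Call it an *$N$-cutoff*.

*Lower bound.* Let $T=C_1(N+q_n\sqrt N)$. Let $\zeta$ be an $N$-cutoff with $\zeta(x)=1$, supported in a subinterval of $U$ on which $\varphi_0\ge c$. Put

$$\psi(a)=c_0T^{-\beta-1}\frac d{da}\big(\zeta(a)\sin T(a-x)\big).$$

Then $\int\psi=0$, $\psi(x)=c_0T^{-\beta}$, and $|\psi^{(l)}|\le Cc_0T^{l-\beta}$ for $l\le\ell+1$. So $\Phi_1=\Phi_0+\psi\,da\in\mathcal F$ for small $c_0$.

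Under both laws, $\mathbf X$ has an independent summand $\mathbf g$ with i.i.d. $\mathrm N(0,\sigma^2/4)$ coordinates, and the rest is infinitely divisible. Apply (4.6) to $F(z)=\mathrm P(z+\mathbf g\in A)$. This function is entire and satisfies $|F(z)|\le\exp(2|\mathrm{Im}\,z|^2/\sigma^2)$.

The dates $s\le0$ contribute $O(\|\psi\|_1)=o(1)$ by (4.7). So do the jumps with $|\xi|>q_n$ at dates $1,\dots,n$, because $n\nu(|\xi|>q_n)\le1$.

It remains to bound $\int\mathcal H\psi$, where $\mathcal H(a)=\mathcal A^{q_n}_{\mathbf u_s(a)}F(z)$ and $s\ge1$. Let $\tau=\min(\tau_0,\sqrt N/q_n)$, with $\tau_0$ small and fixed. For complex $a$ within distance $\tau$ of $U$, we have $|\mathbf u_s(a)|\le C$ and $|\mathrm{Im}\,\mathbf u_s(a)|\le C\tau$. Hence $\mathcal H$ is analytic there, with

$$|\mathcal H|\le C\exp(Cq_n^2\tau^2)\le e^{CN}.$$

Cauchy's estimate gives $|\mathcal H^{(l)}|\le e^{CN}l!\,\tau^{-l}$ on $U$. Integrating by parts $N+1$ times,

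$$\Big|\int\mathcal H\psi\Big|\le CT^{-N-1}\sup\big|(\mathcal H'\zeta)^{(N)}\big|\le\Big(\frac{CN}{\tau T}\Big)^{N+1}\le n^{-2}$$

if $C_1$ is large. Thus $d_{TV}(P_0,P_1)\to0$, and (4.5) gives the lower bound.

*Upper bound.* Assumption C implies $q_t\le C(\log t)^C$ for $t\ge2$, so $W$ has all moments. The estimator $\check\varphi_n$ gives $R_n\le C(\log n)^{-\beta}$. We may therefore suppose that $q_n\ge C_2\sqrt N$, with $C_2$ large.

We have $q_n\le Cq_{n^{1/8}}$. The set $\{q_{n^{1/8}}/2<|\xi|\le q_n\}$ has $\nu$-measure at least $n^{-1/8}-n^{-1}$ and is covered by boundedly many dyadic shells. Hence there is $T\asymp q_n$ with $\nu(T\le|\xi|\le2T)\ge cn^{-1/8}$. Put $B=c_2\sqrt N$, with $c_2$ so small that $|\chi|\ge cn^{-1/8}$ on $BQ$.

Let $w$ be as before, but now an $N$-cutoff. Let $\zeta$ be an even $N$-cutoff with $\zeta(0)=1$, supported in $|y|<1/(2C_0\sqrt d)$. Replace (2.5) by

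$$g_0(y)=w(y_0/T)\prod_{l\ge2}\zeta(y_l/T),\qquad g_1(y)=g_0(y)\,|y_0/T|\,K(By_1).$$

Define $\hat I_i$ by (2.6) with $BQ$ in place of $Q$, and use the estimator $TB\hat I_1/\hat I_0$.

By Lemma 3.1, $g_i(\xi v_j)=0$ for all $j\ne0$. By (3.4),

$$(TB)^i\int g_i\,d\Lambda=\omega\big(\varphi(x)^i+O((TB)^{-\beta})\big),\qquad\omega\ge cn^{-1/8}.$$

The Fourier transforms of $w(y)$, $|y|w(y)$ and $\zeta(y)$ are bounded by $C\min\{1,(CN/|\theta|)^N\}$. Since $TB\ge cC_2N$, a large $C_2$ gives

$$|\hat g_i|(\mathbb R^d)\le N^C,\qquad\int_{(BQ)^c}(1+|\theta|^2)\,d|\hat g_i|\le N^C/n.$$

On $BQ$ we have $|\log(|\hat\chi_n|\vee n^{-1})-\log|\chi||\le CN|\hat\chi_n/\chi-1|$. Lemma 3.2 and (3.3) now yield $\|\hat I_i-\int g_i\,d\Lambda\|_2\le N^Cn^{-3/8}$. As in (4.4), the risk is at most

$$C(TB)^{-\beta}+N^Cn^{-1/4}\le C\big(q_n\sqrt N\big)^{-\beta}.\qquad∎$$

## 5 Appendix A. Proofs of Lemmas 4.1–4.2

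**Proof of Lemma 4.1.** Put $h_0(y)=1$ and $h_1(y)=(1+|y'|)^{-2}$. By (2.5),

$$g_i(y)^2+|\nabla g_i(y)|^2\le Ch_i(y)\mathbf 1(|y|\ge T/2).\tag{5.1}$$

We first show that, for a large fixed $r_0$, all $r\ge r_0$ and all $y$,

$$\int_{|z|\ge r}h_i(y+z)\Lambda_j(dz)\le Cb_jr^{-\alpha-i}.\tag{5.2}$$

Since $\eta<\alpha$, we have $|v_j|^\alpha\le Cb_j$, and the case $i=0$ follows from Assumption A.

Let $i=1$. Unless $j=0$ and $a\in U$, Lemma 3.1 gives $|v'|\ge c|v|$ for $v=v_j(a)$. For such $v\ne0$,

$$\int_{|\xi v|\ge r}h_1(y+\xi v)\nu(d\xi)\le C\Big(\frac{|v|}r\Big)^{1+\alpha}\int_{\mathbb R}\frac{d\xi}{(1+|y'+\xi v'|)^2}\le C|v|^\alpha r^{-1-\alpha}.$$

In the remaining case, integrate first in $a$:

$$\int_U(1+|y_1+\xi(a-x)|)^{-2}\varphi(a)\,da\le C/|\xi|.$$

Integration over $|\xi|\ge cr$ then proves (5.2).

Next we study the operator $g_i\mapsto G_i$. Let $\Lambda_*$ be the restriction of $\Lambda$ to $|z|\ge r_0$, and let $\lambda\le C$ be its mass. Split $\Psi=\Psi_1+\Psi_2$, where $\Psi_2(\theta)=\int(e^{\mathrm i\theta\cdot z}-1)\Lambda_*(dz)$.

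By Lemma 3.1, $\Psi_1$ and its derivatives of each order at least two are bounded on $2Q$. Hence so is its gradient. It follows that $e^{\Psi_1}$ and $\zeta e^{-\Psi_1}$ are Fourier transforms of measures whose absolute moments of every order are bounded uniformly in $\Phi$. The functions $e^{\pm\Psi_2}$ are the Fourier transforms of $e^{\mp\lambda}\sum_k(\pm\Lambda_*)^{*k}/k!$.

Consequently $\zeta/\chi$ is the Fourier transform of a signed measure $\kappa$ of total variation at most $C$, and

$$G_i(y)=\int g_i(y+z)\kappa(dz).$$

In particular $|G_i|\le C$. Let $\mathfrak m$ be the convolution of $|\kappa|$ with the law of $\mathbf Y_0$. Then

$$\mathfrak m\le\mathfrak m_0*\sum_{k\ge0}\frac{(2\Lambda_*)^{*k}}{k!},$$

where $\mathfrak m_0$ has uniformly bounded moments of every order.

If $|z_0+z_1+\dots+z_k|\ge r$, then either $|z_0|\ge r/2$ or $|z_l|\ge r/(2k)$ for some $l\ge1$. In the first case use the moments of $\mathfrak m_0$. In the second, integrate first in $z_l$ and use (5.2) summed over $j$. Since $\sum_kC^kk^{\alpha+2}/k!<\infty$, we obtain

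$$\int_{|z|\ge r}h_i(y+z)\,\mathfrak m(dz)\le Cr^{-\alpha-i},\qquad r\ge1,\ y\in\mathbb R^d.\tag{5.3}$$

By (5.1) and (5.3),

$$\int\big(g_i^2+|\nabla g_i|^2\big)(y+z)\,\mathfrak m(dy)\le CT^{-\alpha-i},\qquad|z|\le T/4.\tag{5.4}$$

The Cauchy–Schwarz inequality now gives $\mathrm E(G_i^2+|\nabla G_i|^2)(\mathbf Y_0)\le CT^{-\alpha-i}$, as well as

$$\mathrm E\big(G_i(\mathbf Y_0+z)-G_i(\mathbf Y_0)\big)^2\le C\int\big(g_i(y+z)-g_i(y)\big)^2\mathfrak m(dy).$$

For $|z|\le T/4$, (5.4) bounds the right side by $C(1\wedge|z|^2)T^{-\alpha-i}$. For $|z|>T/4$, it is at most $CT^{-\alpha-i}+C\int h_i(y+z)\mathfrak m(dy)$. Integrate with respect to $\Lambda_j(dz)$, using Lemma 3.1 and, for the last term, (5.2). This gives $\Delta_j(G_i)^2\le Cb_jT^{-\alpha-i}$. ∎

**Proof of Lemma 4.2.** Put $\rho=2$ if $\sigma>0$. Let $\varkappa=2/\rho$ and $\lambda_j=\lambda_0(1+j)^\varkappa$. Choose a short closed interval $I'\subset U\setminus\{x\}$ with $\Phi_0(I')>0$; its length is specified below. Then choose $\lambda_0$ large.

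We claim that the restriction of $M_t$ to $I'$ contains independent summands

$$\lambda_j^{-1}\gamma_{t,j}\Pi_{t,j},\qquad0\le j<n.\tag{5.5}$$

Here the $\Pi_{t,j}$ are probability measures on $I'$, possibly random. The $\gamma_{t,j}$ are i.i.d. and independent of them, with a density having $k+3$ continuous integrable derivatives.

If $\sigma>0$, the Gaussian part of $M_t$ on $I'$ equals its total mass times $\Phi_0(\cdot\mid I')$, plus an independent remainder. For large $\lambda_0$ we have $\sum_j\lambda_j^{-2}\le\sigma^2\Phi_0(I')$. Splitting the total mass gives (5.5) with standard normal $\gamma_{t,j}$.

If $\sigma=0$, we may suppose that Assumption B holds on the positive half-line. For large $\lambda_0$,

$$(k+5)\,\xi^{-1}\sum_je^{-\lambda_j\xi}\le C\xi^{-1}e^{-\xi/c}\sum_j(\lambda_j\xi)^{-\rho}\le\Phi_0(I')\,c\,\xi^{-1-\rho}e^{-\xi/c}.$$

So the jumps of $M_t$ contain independent Poisson processes with intensities $(k+5)\xi^{-1}e^{-\lambda_j\xi}d\xi\otimes\Phi_0(da\mid I')$. Each generates a gamma random measure, whose total mass is independent of its normalization. This gives (5.5), with $\gamma_{t,j}$ gamma distributed with shape $k+5$.

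Define

$$Z_s=\sum_{t=s}^n\lambda_{t-s}^{-1}\gamma_{t,t-s}\int\mathbf u_t(a)\,\Pi_{t,t-s}(da).$$

Different $s$ use different summands (5.5), so the $Z_s$ are independent.

Condition on the measures $\Pi$. Let $\mathbf L$ be the operator on $H_s$ with columns $\int\mathbf u_t\,d\Pi_{t,t-s}$. Let $\mathbf L_0$ have columns $\mathbf u_t(a_0)$, where $a_0\in I'$. Then $(\mathbf L_0^{-1}z)_t=z_t-a_0z_{t-1}$, so $\|\mathbf L_0^{-1}\|\le1+2^\varkappa$. Also,

$$\|\mathbf L-\mathbf L_0\|\le\sup_{a\in I'}\sum_{j\ge0}(1+j)^\varkappa|a^j-a_0^j|\le C|I'|,$$

where $C$ depends only on $U$ and $\varkappa$. If $I'$ is short enough, then $\|\mathbf L^{-1}\|\le C$.

Translating $Z_s$ by $z\in H_s$ thus amounts to translating the vector $(\gamma_{t,t-s})_t$ by a linear function of $z$ whose $\ell^1$ norm is at most $C\|z\|_{H_s}$. Every partial derivative of order at most $k+3$ of the product density of this vector has $L^1$ norm bounded independently of the dimension. This proves the assertion for $Z_s$.

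The same argument without weights applies to $\sum_t\lambda_0^{-1}\gamma_{t,0}\int\mathbf u_t\,d\Pi_{t,0}$. This vector is an independent summand of $Z$, which proves the assertion for $Z$. ∎

## 6 Appendix B. Proofs of Lemmas 4.3–4.5

**Proof of Lemma 4.3.** Assume $\sum p_j^2=1$. By (4.9), $|r(j)|\le C/j$ for $j\ge1$. The squared bias is therefore at most $\sum_j(1\wedge j/n)^2r(j)^2\le C/n$.

The statistic $\sum p_j\hat r(j)$ is a quadratic form in $\tilde Y_1,\dots,\tilde Y_n$. Its symmetric matrix $A$ has entries bounded by $1/n$ and satisfies $\|A\|_F^2\le1/n$. Let $\Gamma$ be the covariance matrix of these variables. Let $\mathbf c_s=(c_{t-s}(a))_{t=1}^n$, with the $c_j$ of Section 3 taken for $m=1$. The variance of the form is

$$2\,\mathrm{tr}(A\Gamma A\Gamma)+\int\xi^4\nu(d\xi)\sum_s\int(\mathbf c_s^\top A\mathbf c_s)^2\,\Phi(da).$$

Since $\sum_j|c_j(a)|\le4$, we have $\|\Gamma\|\le16\sigma_W^2$, $|\mathbf c_s|_1\le4$ and $\sum_s|\mathbf c_s|_1\le4n$. Both terms are therefore $O(1/n)$. ∎

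**Proof of Lemma 4.4.** Let $\mathcal K_0$ be the affine set of kernels in $\mathcal K$ with the stated moments. For these kernels, $f(0)-\int Hf$ does not change when a polynomial of degree at most $\ell$ is added to $f$. We may thus restrict $f$ to the set

$$\mathcal B=\{f:\ [f]_\beta\le1,\ f(0)=\dots=f^{(\ell)}(0)=0\}.$$

This set is convex and compact in $C^\ell(\mathbb R)$, and its members satisfy $|f(y)|\le|y|^\beta$. Put

$$A'=\inf_{H\in\mathcal K_0}\max_{f\in\mathcal B}\Big(f(0)-\int Hf\Big).$$

Clearly $A_\beta\le A'<\infty$. A multiple of $\cos y$ shows that $A_\beta>0$. It remains to prove $A'\le A_\beta$.

By the minimax theorem, some $f\in\mathcal B$ satisfies $f(0)-\int Hf\ge A'$ for all $H\in\mathcal K_0$. Since $\mathcal K_0$ is affine, $\int Hf=0$ for every $H\in\mathcal K$ whose moments of orders $0,\dots,\ell$ vanish. By linear algebra, there is a polynomial $P$ of degree at most $\ell$ such that $f_*=f-P$ is orthogonal to all of $\mathcal K$. Then $[f_*]_\beta\le1$ and $f_*(0)\ge A'$.

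The space $\mathcal K$ is translation invariant. So for a fixed $H\in\mathcal K_0$ and every $y$,

$$|f_*(y)|=\Big|f_*(y)-\int H(t)f_*(y+t)\,dt\Big|\le\int|H(t)|\,|t|^\beta dt.$$

Thus $f_*$ is bounded, and so admissible in (2.4). ∎

**Proof of Lemma 4.5.** The functions $f,\dots,f^{(\ell)}$ are bounded, because $f$ is bounded and $[f]_\beta\le1$. On $U$,

$$f_T^{(\ell)}(a)=S^{-\beta}T^\ell e^{-bu(a)^2}u'(a)^\ell f^{(\ell)}(Tu(a))+\varrho(a),$$

where $\varrho$ has Lipschitz constant $O(T^{\ell-\beta})=o(1)$. For $|a-a'|\le T^{-1/2}$, the Hölder quotient of the first term is at most $e^{-bu(a)^2}(u'(a)/u'(x))^\beta+o(1)$, uniformly in $a$. For $|a-a'|>T^{-1/2}$, it is $O(T^{(\ell-\beta)/2})$, since $f^{(\ell)}$ is bounded. This proves the first assertion.

For the second, let $p$ be a real polynomial with $\sum p_j^2=1$. Let $a(u)$ be the inverse of $u(a)$, and put $G(u)=p(a(u))e^{-bu^2}$. Then

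$$\int_{-1}^1\frac{p(a)f_T(a)}{1-a^2}\,da=\frac{S^{-\beta}}2\int_{\mathbb R}G(u)f(Tu)\,du.$$

By duality in $\ell^2$, it suffices to bound the last integral by $Ce^{-\pi T/2}$, uniformly in $p$.

The lines $\mathrm{Im}\,u=\pm\pi/2$ are mapped onto the two halves of the unit circle, and on them $|a'(u)|\ge ce^{-|u|}$. The Cauchy–Schwarz inequality and Parseval's identity give $\int(1+|u|)|G(u)|\,|du|\le C$ on each line. Shifting the contour to these lines shows that the Fourier transform of $G$ satisfies

$$|\hat G(\theta)|+|\hat G'(\theta)|\le Ce^{-\pi|\theta|/2}.$$

Using a smooth cutoff, write $G=G^{(1)}+G^{(2)}$, where $\hat G^{(1)}$ has compact support in $(-T,T)$ and equals $\hat G$ on $[1-T,T-1]$. The admissibility of $f$ gives $\int G^{(1)}(u)f(Tu)\,du=0$. Finally,

$$\|G^{(2)}\|_1\le C\big(\|\hat G^{(2)}\|_2+\|(\hat G^{(2)})'\|_2\big)\le Ce^{-\pi T/2}.$$

Since $f$ is bounded, the proof is complete. ∎
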